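# Composing Relative Robustness: Quorums, Sanitisers and a Square-Root Law

Claude

*Autonomous unpublished manuscript*

## Abstract

*Relative robustness* (RR) compares an LLM agent under prompt injection with a reference that runs the same plan with an honest model. Its verdict concerns one plan, but a model serves many. We ask which models have RR for every plan, and how far such a model can be from simulation-based security. We consider finite completed runs of dual-LLM plans that access untrusted emails only through the model.

A model has RR for every such plan exactly when any two of its transcripts about one email are explained by a single, honestly read email. No one email need explain them all. We measure this gap by the *loss*, the factor by which an injected email can raise the attacker's chance of success. With $m$ possible emails, the loss is at most $\sqrt m$, which is asymptotically tight, whereas reachable relative integrity allows a loss of $m$.

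We then restrict plans to $k$ queries per email. For models that never stall and $k<m/2$, the worst loss is $\min(\sqrt m,\,m/k)$ up to a logarithmic factor, and it is $\Theta(\sqrt m)$ for all $k\le\sqrt m/\ln m$. For models that may stall, with an honest model definable in linear arithmetic over emails of $e$ numbers below $N$, it is $\Theta(\min(N^{e/2},\,k^{\lceil e/2\rceil}N^{\lfloor e/2\rfloor}))$, with constants that depend on the honest model.

## 1 Introduction

In the Tensor Trust game [17], a language model guards each account and decides who knows its access code. Dongol [10] reports one input that opened 43 accounts, and models the attack by a support desk whose model accepts an injected email for every credential. The desk has *relative security* (RS) and *relative integrity* (RI): an honest model could be led to the same distinctions between secrets, and to the same effects. It lacks *relative robustness* (RR), which asks one reference input to reproduce both runs of a leak, effects included.

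These verdicts are about one plan. An agent writes a new plan for each task and keeps its model, so a deployment needs to know which *models* are robust.

**Example 1 (A silent desk).** A plan asks the model whether an email quotes the customer's credential. If so, it cancels the order, without replying. An injection makes the model say yes to every credential. Nothing leaks, and the customer's own email would cause the same cancellation, so RR holds. If the plan also replies with the order's details, it becomes the desk above, and RR fails.

**Example 2 (Two credentials).** Let an email quote two credentials, say an old one and a new one. The same injection now has RR for *every* plan that asks once about each email, since any two runs are reproduced by the email that quotes both their credentials. Yet the injection always succeeds, where an honest guess among $q$ credentials succeeds with probability at most $2/q$. Moreover, a plan that pays only on three distinct credentials pays on the injection and never in the reference.

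**Robustness for every plan.** The examples raise two questions. Which models have RR for every plan? And how much can an attacker still gain from them?

The natural guess is that such a model must treat each injected email as some fixed honest email, as a simulator would in the real/ideal paradigm [4]. We show that this holds if the model never stalls, there are finitely many emails, and plans may ask arbitrarily many queries. It fails if the model may stall or the plans have a moderate query budget. An injection of $\ell$ bits can then be worth about $\ell/2$ bits of guessing, and never more.

**Contributions.** All results are for the plans of §2 and finite completed runs.

1. *Composition* (§4). RR for every plan holds exactly when the sets of honest emails that explain the model's answers intersect pairwise, that is, form a *quorum system* (Thm. 3). For a model that answers by a fixed function, RR with $k$ queries per email is reachable RI with $2k$ (Cor. 4).
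2. *Evaluation* (§5). We give the exact query budgets that several desks and voting defences tolerate.
3. *A square-root law* (§6.1). With $m$ emails, RR for every plan lowers the worst loss from $m$ to about $\sqrt m$.
4. *Models that never stall* (§6.2). A larger budget does not improve the order of this bound until $k$ is near $\sqrt m$. The worst loss then falls as $m/k$, up to a logarithm.
5. *Linear arithmetic* (§6.3). For honest models definable in linear arithmetic, and injected models that may stall, we determine the worst loss up to a constant factor, jointly in the budget and the range of the data.

**Relation to prior work.** RS is due to Dongol, Griffin, Popescu and Wright [11]. RI, RR and the support desk are from [10], which characterises the robust models for the desk's plan. Its companion [9] proves confidentiality for every plan under an *answer premise*, which in our setting says that the loss is 1. Thm. 3 turns the loss into the reciprocal of the load of a quorum system, so contribution 3 applies a bound of Naor and Wool [15]. The characterisation and contributions 4 and 5 are, to our knowledge, new. Proofs are in the appendices and are not mechanised.

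## 2 Threat Model and Security Goals

We use the dual-LLM pattern [3] as modelled in [10], and call every item of untrusted content an *email*.

**Plans.** A plan is a deterministic program. It reads trusted inputs and emails, computes arbitrary functions of its memory, and makes tool requests, some of which the attacker sees. A monitor that ignores the contents of emails can be regarded as part of the plan.

Emails are quarantined. On reading its $i$th email, the plan receives only the *handle* $i$. It can then ask the model a *query* $x$ about that handle, where $x$ may contain secrets, and store the answer. For $k\in\{1,2,\dots,\infty\}$, a *$k$-plan* asks at most $k$ queries about each handle, whatever answers it receives.

**Attackers and references.** The *honest model* is a fixed function $h$ that gives the answer $h(b,x)$ to the query $x$ about the email $b$.

The model under attack may have memory, be nondeterministic and refuse to answer. A *history* is a finite sequence of events $(i,a,x,y)$, each consisting of a handle, its email, a query and an answer. A *model* $M$ is a nonempty set of histories, closed under prefixes and under injective renaming of handles. It may give any answer that keeps the current history in $M$. If there is none, it *stalls*: the agent waits forever, and the run is not completed. A model is *total* if it never stalls.

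For a plan $P$, the agent $P[M]$ is judged against the reference $P[h]$. The attacker chooses the emails in advance.

**Security goals.** We want RR for all $k$-plans at once. We also want a bound on how much more likely the attacker is to reach a goal through $P[M]$ than through $P[h]$.

**Out of scope.** The model sees no clock, and the attacker does not adapt its emails during a run. As in the finite-run definitions of [10], stalled runs are not judged, so we do not count what a stall reveals. This caveat does not affect total models.

## 3 Background: Relative Security, Integrity and Robustness

We recall the definitions of [10]. A run has four views:

- $\mathit{Sec}$, its trusted inputs;
- $\mathit{Act}$, its emails, interleaved with a mark for each visible request;
- $\mathit{Obs}$, its visible requests;
- $\mathit{TE}$, its trusted inputs and all its requests, in order.

Two runs *correspond* if they start with the same memory and the same stream of trusted inputs. All runs below are finite and completed. A *leak* is a pair of runs with equal $\mathit{Act}$ and different $\mathit{Obs}$.

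The agent has **RS** if each of its leaks $\tau_1,\tau_2$ is matched by a leak $\hat\tau_1,\hat\tau_2$ of the reference, where $\hat\tau_j$ corresponds to $\tau_j$ and has the same $\mathit{Sec}$.

It has reachable relative integrity, $\mathrm{RI}_{\mathrm{reach}}$, if each of its runs has a corresponding reference run with the same $\mathit{TE}$. The weaker **RI** asks this only of a run for which another run has the same trusted inputs and a different $\mathit{TE}$.

It has **RR** if it has RI and the matching leaks of RS can be chosen with $\mathit{TE}(\hat\tau_j)=\mathit{TE}(\tau_j)$.

## 4 Robustness for Every Plan

§4.1 characterises the robust models, and §4.2 defines their distance from simulation.

### 4.1 Quorums

A plan learns about an email only through the answers it receives.

**Definition 1 (Transcripts).** The *transcript* of a handle in a history is the set of pairs $(x,y)$ in its events. A *$k$-transcript of an email $a$* is either empty, or the transcript of a handle carrying $a$ in a history of $M$ with at most $k$ events per handle. The emails that *explain* a transcript $t$ are
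$$\mathit{Ex}(t)\triangleq\{b\mid h(b,x)=y\text{ for all }(x,y)\in t\}.$$

**Definition 2 (Robust models).** $M$ is *$k$-robust* if $\mathit{Ex}(t)\cap\mathit{Ex}(t')\ne\emptyset$ for all $k$-transcripts $t,t'$ of the same email.

**Theorem 3 (Composition).** *For every $k$:*

1. *$P[M]$ has $\mathrm{RI}_{\mathrm{reach}}$ for every $k$-plan $P$ iff every $k$-transcript has an explanation.*
2. *The following are equivalent: (a) $P[M]$ has RR for every $k$-plan; (b) $P[M]$ has RS for every $k$-plan; (c) $M$ is $k$-robust.*

The two transcripts in Defn. 2 may come from different histories. A robust model therefore cannot give two different answers to one query about one email, and its memory can affect only whether it stalls.

**Corollary 4 (Doubling).** *Let $k$ be finite. A total model is $k$-robust iff, under $k$-plans, it answers by a function $f(a,x)$ such that, for each $a$ and any $2k$ queries, $f(a,\cdot)$ agrees on them with some $h(b,\cdot)$. A model given by a function has RR for every $k$-plan iff it has $\mathrm{RI}_{\mathrm{reach}}$ for every $2k$-plan.*

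For a single plan, RR is strictly stronger than RS and RI together [10]. The gap closes in Thm. 3 because a plan can react to an unexpected answer by reading a further secret, which disqualifies the run as a match for RS. It reopens if we forbid this. A plan has *fixed shape* if, whatever its inputs and answers, it terminates and makes its trusted reads, email reads and visible requests in the same pattern.

**Proposition 5 (Fixed shape).** *RR for every $k$-plan of fixed shape is still equivalent to $k$-robustness. In contrast, the one-credential desk of §5.1 has RS and $\mathrm{RI}_{\mathrm{reach}}$ for every 1-plan of fixed shape, but is not 1-robust.*

### 4.2 Sanitisers and loss

From now on there are $m<\infty$ emails. A simulator must replace an email without knowing the plan or the secrets.

**Definition 6 (Loss).** A *sanitiser* assigns to each email $a$ a distribution $\sigma_a$ on emails. The *loss* $L_k(M)$ is the least $L$ for which some sanitiser has
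$$\sigma_a(\mathit{Ex}(t))\ge 1/L\quad\text{for every }a\text{ and every }k\text{-transcript }t\text{ of }a.$$
It is infinite if some $k$-transcript has no explanation.

The loss is 1 exactly when each email has one honest replacement that explains all its $k$-transcripts. In general, it is the attacker's advantage.

To make this precise, fix a discrete prior on initial memories and trusted streams, and a *goal*, which is a set of triples $(\mathit{Sec},\mathit{TE},\mathit{Obs})$. A sequence of emails *succeeds* from an initial state if it has a completed run in the goal.

**Proposition 7 (Advantage).** *Let $L=L_k(M)$ be finite.*

1. *Let a $k$-plan read at most $n$ emails. If some emails succeed against the agent with probability $p$, then some emails succeed against the reference with probability at least $p/L^n$.*
2. *For some $k$-plan, prior and goal, an attack on the agent succeeds with probability 1, and no attack on the reference succeeds with probability above $1/L$.*

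## 5 Case Studies and Evaluation

We apply Thm. 3 to two questions. **RQ1:** Does robustness for few queries extend to more queries, or make the loss small? **RQ2:** What does a vote among several models guarantee? We find that the first answer is no on both counts, and that the second depends on whether the vote remembers dissent. We write $[q]=\{1,\dots,q\}$.

**Table 1.** The budgets $k$ for which every $k$-plan has each property. The conditions for votes are for all honest models and readings.

| Model | $\mathrm{RI}_{\mathrm{reach}}$ | RS and RR | Loss |
|---|---|---|---|
| Desk, one credential | $k=1$ | none | $L_1=q$ |
| Desk, $j$ credentials | $k\le j$ | $2k\le j$ | $L_1=q/j$ |
| Desk, $p$ departments | $k<3p$ | $2k<3p$ | $L_p\ge q/2$ |
| Vote, $\theta$ of $n$ | $k(n-\theta)<n$ | $2k(n-\theta)<n$ | $L_k<2$ when $2k(n-\theta)<n$ |
| Sticky majority | all | all | $L_\infty<2$ |

### 5.1 RQ1: Support desks

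In each desk, one email is the injection. The model answers yes to every query about it and is honest about the others.

**Desk with $j$ credentials.** An email is a $j$-tuple from $[q]$, where $q\ge j+2$, and the query $x\in[q]$ asks whether $x$ occurs in it. A set of positive answers has an explanation iff it concerns at most $j$ credentials, which gives both budgets. An email explains at most $j$ of the $q$ one-query transcripts, and a random $j$-subset explains each with probability $j/q$. Hence $L_1=q/j$.

**Desk with $p$ departments.** An email $(z,u,v)\in[p]\times[q]^2$, where $q\ge3$, names a department and quotes two credentials. The query $(i,x)$ asks whether $z\ne i$ or $x\in\{u,v\}$.

Positive answers lack an explanation iff they concern at least three credentials in every department, which takes $3p$ queries. On the other hand, positive answers to $(1,x),\dots,(p,x)$ are explained only by emails that quote $x$, so $L_p\ge q/2$. Taking $p=k$ gives, for every finite budget, a total $k$-robust model with arbitrarily large loss.

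### 5.2 RQ2: Votes

Suppose that $n$ replicas each read an email as some honest email, so that each has loss 1. An ambiguous injection may give them different readings $b_1,\dots,b_n$.

**Threshold vote.** The vote returns an answer if at least $\theta>n/2$ replicas give it, and otherwise stalls. Each answer excludes at most $n-\theta$ readings, so any $r$ answers have a common explanation if $r(n-\theta)<n$.

If $r(n-\theta)\ge n$, cover the readings by $r$ sets of size at most $n-\theta$. Let query $j$ be answered no by the $j$th set and yes by the rest, and let there be no other emails. The vote answers yes $r$ times, and no email explains this. The cases $r=k$ and $r=2k$ give the budgets, and a uniformly random reading gives the loss. Thus a two-out-of-three vote can lose RR in a plan with two queries, although each replica has RR in every plan.

***Fix:*** A *sticky majority* returns an answer only if more than half of the replicas agree with it and with all earlier answers about that handle. Two majorities intersect, so it has RR for every plan, and a random reading gives $L_\infty<2$. The loss need not be 1. With three emails as the readings, and three queries on each of which a different reading dissents, it is $3/2$.

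## 6 Bounding the Loss

All our bounds use the dual form of the loss. Write $L(a)$ for the loss with Defn. 6 restricted to one email $a$, so that $L_k(M)=\max_a L(a)$.

**Lemma 8 (Duality).** *With $\nu$ ranging over finitely supported distributions on the $k$-transcripts of $a$,*
$$1/L(a)=\min_\nu\max_b\ \Pr_{t\sim\nu}[\,b\in\mathit{Ex}(t)\,].$$

This is von Neumann's minimax theorem for the matrix of emails against the finitely many sets $\mathit{Ex}(t)$.

### 6.1 Arbitrary models

**Theorem 9 (Square-root law).** *If $M$ has $\mathrm{RI}_{\mathrm{reach}}$ for every $k$-plan, then $L_k(M)\le m$, and this is attained. If $M$ has RR for every $k$-plan, then $L_k(M)\le\sqrt m$. For infinitely many $m$, some model that may stall has RR for every plan and $L_1(M)>\sqrt m-1$.*

By Prop. 5, a loss of $m$ is also possible when RS and RI both hold for every 1-plan of fixed shape. On those plans, the step from RS and RI to RR therefore takes the square root of the worst loss.

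### 6.2 Models that never stall

By Cor. 4, each increase of the budget puts new constraints on a total model, and these eventually force loss 1. They take effect very late.

**Theorem 10 (Total models).** *Let $k$ be finite and $m\ge2$.*

1. *Let $M$ be total and $k$-robust. If $m\le2k$, then $L_k(M)=1$. Otherwise*
$$L_k(M)\le\min\Big(\sqrt m,\ \frac m{k+1}\Big).$$
2. *For some honest model with $m$ emails and yes/no answers, there is a total, $k$-robust model with*
$$L_k(M)\ge\frac14\min\Big(\sqrt m,\ \frac m{324\,k\ln m}\Big).$$

For emails of $\ell$ bits and any budget polynomial in $\ell$, the worst loss is thus $\Theta(2^{\ell/2})$.

The desk with $k$ departments gives only about $\sqrt{m/k}$, since the department takes up part of the email. To reach $\sqrt m$, the proof lets the two quoted credentials also serve as a random seed that assigns a department to every other credential.

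### 6.3 Linear arithmetic

The honest model of Thm. 10 is a random table, whereas our desks only compare fields. Call an honest model *linear with $e$ words* if:

- its emails form the grid $\{0,\dots,N-1\}^e$;
- its queries and answers are integer vectors of fixed dimensions;
- the relation $h(b,x)=y$ is defined by a formula of Presburger arithmetic that does not depend on $N$.

The model under attack remains arbitrary. Put
$$\Lambda_e(N,k)\triangleq\min\big(N^{e/2},\ k^{\lceil e/2\rceil}N^{\lfloor e/2\rfloor}\big).$$

**Theorem 11 (Linear honest models).**

1. *For each linear honest model with $e$ words there is a constant $C$ such that, for all finite $N,k\ge1$, every $k$-robust model has $L_k(M)\le C\,\Lambda_e(N,k)$.*
2. *For each $e\ge1$ there are a linear honest model with $e$ words and yes/no answers, and $c>0$, such that, for all finite $N,k\ge1$, some model that may stall has RR for every plan and $L_k(M)\ge c\,\Lambda_e(N,k)$.*

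For a fixed budget, an injection is therefore worth at most $\lfloor e/2\rfloor$ guessed words, up to a constant factor. For one-word emails the loss is $O(k)$, however long the word. When $e$ is odd, the remaining half word becomes available gradually, and is used in full once $k$ reaches $N^{1/(e+1)}$.

## 7 Related Work

**Relative security.** The proof method for RR in [10], joint matching, keeps the attacker's actions unchanged, and its results for every plan concern monitors that deny injected calls. Thm. 3 treats corrupted answers, lets the emails change, and is an equivalence. Uniform relative security [9] asks for one reference input for all pairs of secrets, but does not compare effects. In our setting, Thm. 10 shows that the answer premise of [9] is necessary for a total model with finitely many emails to have RR for every plan. The sticky majority shows that it is not necessary for models that may stall.

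**Composition and simulation.** Characterising a preorder by test contexts is a standard method [7]. Defn. 2 has the shape of robust 2-hypersafety preservation in the hierarchy of Abate et al. [1], whose stronger criteria are related to universal composability [4, 16]. We derive this shape from RR and quantify its distance from simulation. Example 1 resembles the failures of transparent endorsement that nonmalleable information flow excludes [5]. Kanniwadi and Myers [12] study such downgrading conditions in the real/ideal paradigm.

**Quorums and votes.** Projective planes and grids were used as quorum systems by Maekawa [13], and the square-root bound on their load is due to Naor and Wool [15]. Thm. 10 concerns the more constrained systems formed by all $k$-fold intersections of a $2k$-wise intersecting family. The count in §5.2 is the consistency condition for quota rules in judgment aggregation [8].

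**Piercing.** For $e=1$, the upper bound of Thm. 11 is essentially the fractional piercing bound for unions of intervals used by Alon [2]. Our proof in higher dimensions borrows the lexicographic minimum from the usual proof of the fractional Helly theorem [14, §8.1].

## 8 Conclusion

For quarantining plans and completed runs, RR for every plan says that the explanations of a model's answers form a quorum system. Three rules follow.

*State a query budget with each verdict on a model*, since robustness for $k$ queries does not give it for $k+1$ (§5.1). *Make votes remember dissent*, since a sticky majority tolerates every plan, at the price of stalling (§5.2). *Allow for half the length of the email*, since RR for every plan can leave that much advantage to an injection (Thms. 9 and 10).

We leave open the logarithmic factor in Thm. 10, and the exact dependence on $k$ in Thm. 11 when the model must be total.

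## A Proofs for Composition

### A.1 Replacement and tests

**Lemma 12 (Replacement).** *Let a run $\tau$ of $P[M]$ read the emails $a_1,\dots,a_n$, and let $b_i$ explain the transcript of handle $i$ in $\tau$. Then the corresponding reference run on $b_1,\dots,b_n$ is completed and has the $\mathit{Sec}$, $\mathit{TE}$ and $\mathit{Obs}$ of $\tau$. Its $\mathit{Act}$ is that of $\tau$ with each $a_i$ replaced by $b_i$.*

*Proof.* By induction on steps, the plan has the same position and memory in both runs. A trusted read returns the same value, and an email read returns the same handle. A query about handle $i$ returns the same answer, because $b_i$ explains it. All other steps are determined by the position and memory. ∎

**Lemma 13 (Tests).** *Let $t_1,\dots,t_r$ be $k$-transcripts of $a$. There are a $k$-plan of fixed shape and a sequence of emails such that, for each $j\in[r]$:*

1. *on these emails, the agent has a run with $\mathit{Sec}=[j]$ whose only request is the visible request $(j,\mathit{true})$, and these $r$ runs have equal $\mathit{Act}$;*
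2. *a reference run on the trusted input $j$ requests $(j,\mathit{true})$ only if its first email explains $t_j$.*

*Proof.* Choose a history $H_j\in M$ that witnesses $t_j$, taking the empty history if $t_j$ is empty. Rename handles so that $t_j$ belongs to handle 1, which carries $a$, and the histories share no other handle. Number all the handles consecutively. They then determine one sequence of emails.

The plan reads $j$, treating a value outside $[r]$ as 1, and reads one email for each handle. It asks the queries of $H_j$ in order. Finally it sends $j$ with a flag that says whether all answers were those of $H_j$.

Since $M$ is prefix-closed, the agent can follow $H_j$, which gives (1). In the reference, a true flag means that the first email gave the answers in $t_j$, which is (2). ∎

### A.2 The results of §4

**Composition (Thm. 3).** For part 1, if every $k$-transcript has an explanation, Lem. 12 reproduces every run of a $k$-plan. Conversely, apply $\mathrm{RI}_{\mathrm{reach}}$ to the run of Lem. 13 with $r=1$.

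For (c)⇒(a), part 1 gives $\mathrm{RI}_{\mathrm{reach}}$, and hence RI. The two runs of a leak have equal $\mathit{Act}$, so they read the same emails $a_1,\dots,a_n$. For each $i$, choose one $b_i$ that explains the transcripts of handle $i$ in both runs. By Lem. 12, the two reference runs on these emails have equal $\mathit{Act}$ and keep the other three views. They are the required match.

The implication (a)⇒(b) holds by definition.

For (b)⇒(c), take the plan of Lem. 13 for two $k$-transcripts $t_1,t_2$ of $a$, and make it read a second trusted input when its flag is false. The runs of Lem. 13(1) are unchanged and form a leak. RS gives reference runs with secrets $[1]$ and $[2]$ and equal $\mathit{Act}$. Neither reads a second trusted input, so both flags are true. Their common first email explains $t_1$ and $t_2$. ∎

**Doubling (Cor. 4).** Let $M$ be total and $k$-robust. If $(x,y)$ and $(x,y')$ occur in $k$-transcripts of $a$, a common explanation gives $y=y'$. So the answers under $k$-plans are given by a function $f(a,x)$. By totality, the $k$-transcripts of $a$ are exactly the graphs of $f(a,\cdot)$ on sets of at most $k$ queries.

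For any model with these transcripts, Defn. 2 says that the graph on any $2k$ queries has an explanation. This gives both directions. For a model given by a function, Thm. 3(1) identifies the same condition with $\mathrm{RI}_{\mathrm{reach}}$ for every $2k$-plan. ∎

**Fixed shape (Prop. 5).** Apply RR to the leak of the unmodified plan of Lem. 13 with $r=2$. Equality of $\mathit{TE}$ makes both reference flags true, so $M$ is $k$-robust. The converse is Thm. 3.

The one-credential desk has $\mathrm{RI}_{\mathrm{reach}}$ for 1-plans and is not 1-robust (§5.1). For RS, fix a 1-plan of fixed shape and two choices of memory and trusted stream. Regard handle $i$ as answered by a function $\varphi_i$, the same in both runs, which is either honest or constantly yes. Suppose that the two observations agree whenever all $\varphi_i$ are honest. We show that they always agree, by allowing the constant function at one further handle at a time.

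Fix the functions at all handles other than $i$. Each run asks at most one query about $i$, so the observations are $F(\varphi_i(x))$ and $G(\varphi_i(x'))$ for some functions $F,G$ and queries $x,x'$. If either run asks none, we may take $x=x'$.

If $x=x'$, the honest email $x$ gives $F(\text{yes})=G(\text{yes})$. Otherwise, the email $x$, an email outside $\{x,x'\}$ and the email $x'$ give, in turn,
$$F(\text{yes})=G(\text{no})=F(\text{no})=G(\text{yes}).$$

Hence, if the agent leaks, some honest emails also give different observations. By fixed shape, those reference runs have equal $\mathit{Act}$ and the required $\mathit{Sec}$. ∎

**Advantage (Prop. 7).** For part 1, replace each email $a_i$ by an independent sample from an optimal $\sigma_{a_i}$. Fix an initial state with a run in the goal. With probability at least $L^{-n}$, the samples explain all transcripts of that run, and then the reference run is in the goal by Lem. 12. Average over the prior, and fix the best samples.

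For part 2, choose $a$ with $L(a)=L$ and an optimal $\nu$ in Lem. 8, with support $t_1,\dots,t_r$. Use the plan of Lem. 13, draw $j$ according to $\nu$, and let the goal be a true flag. The agent always succeeds. The reference succeeds only if its first email explains $t_j$, which has probability at most $1/L$. ∎

## B Proofs for the Loss

In each lower bound, we specify the model on one injected email and let it be honest on the others. The transcripts of any other email are explained by that email itself.

### B.1 Arbitrary models

**Square-root law (Thm. 9).** If every $k$-transcript has an explanation, the uniform sanitiser gives $L_k\le m$. For equality, take one-credential emails with $q=m$, and let the model answer yes to the first query about a handle and stall on any further one.

Let $M$ be $k$-robust, fix $a$, and draw $t,t'$ independently from an optimal $\nu$ of Lem. 8. They always have a common explanation, so
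$$1\le\sum_b\Pr[b\in\mathit{Ex}(t)]^2\le m/L(a)^2.$$

For tightness, let the emails be the $m=r^2+r+1$ points of a projective plane of prime order $r$. A query is a line, and asks whether the email lies on it. The model again answers yes once per handle and then stalls. Two lines meet, so it is $\infty$-robust. Each point lies on $r+1$ of the $m$ lines, so Lem. 8 gives $L_1\ge m/(r+1)>r>\sqrt m-1$. ∎

### B.2 Total models

**Upper bound (Thm. 10(1)).** Fix $a$, and let $f$ be as in Cor. 4. If some $h(b,\cdot)$ equals $f(a,\cdot)$, then $L(a)=1$.

Otherwise, each email $b$ has a query $x_b$ on which the two differ. No email agrees with $f(a,\cdot)$ on all the $x_b$, so $m>2k$. Suppose that a $k$-transcript $t$ had at most $k$ explanations. Its queries, together with $x_b$ for $b\in\mathit{Ex}(t)$, would be at most $2k$ queries on which no email agrees with $f(a,\cdot)$, contrary to Cor. 4. So $|\mathit{Ex}(t)|\ge k+1$, and the uniform sanitiser gives $L(a)\le m/(k+1)$. The bound $\sqrt m$ is Thm. 9. ∎

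**Lower bound (Thm. 10(2)).** Put
$$q=\Big\lfloor\min\Big(\sqrt m,\ \frac m{324\,k\ln m}\Big)\Big\rfloor.$$
If $q<2$, the claimed bound is below 1, and the honest model meets it. So let $q\ge2$ and $w=\lfloor m/q^2\rfloor$. Then $w\ge m/(2q^2)$ and $qk+1\le m$, whence
$$qw\ \ge\ \frac m{2q}\ \ge\ 162\,k\ln(qk+1).\tag{1}$$

*The models.* The emails are the triples $b=(u,v,z)\in[q]^2\times[w]$, with duplicates added to make $m$. For each triple $b$ and each $x\in[q]$, choose $g_b(x)\in[k]$ uniformly and independently. The honest answer to the query $(x,i)\in[q]\times[k]$ is yes iff
$$x\in\{u,v\}\quad\text{or}\quad g_b(x)\ne i.$$
On the injection, $M$ always answers yes, so it is total.

*The loss.* Consider the transcript of the $k$ queries $(x,1),\dots,(x,k)$. An email with $x\notin\{u,v\}$ answers no to $(x,g_b(x))$. Each email therefore explains at most two of these $q$ transcripts, and $L_k\ge q/2$ by Lem. 8. This is at least the claimed bound. It remains to choose $g$ so that any $2k$ queries are all answered yes by some email.

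*Configurations.* For $1\le j\le k$, a *configuration of order $j$* consists of:

- distinct $x_1,x_2\in[q]$;
- a set $J\subseteq[k]$ of size $j$;
- a set $O$ of at most $2j$ queries with first components outside $\{x_1,x_2\}$, in which the number $n_x$ of queries with first component $x$ is at most $2k/3$ for every $x$.

There are at most $q^2k^j(qk+1)^{2j}\le(qk+1)^{5j}$ of these. A triple $b=(x_1,v,z)$ *serves* the configuration if $g_b(x_2)\in J$ and $(x,g_b(x))\notin O$ for every $x$.

By convexity, $1-y\ge3^{-3y/2}$ for $0\le y\le2/3$. Since $\sum_x n_x\le2k$, each such triple serves the configuration with probability
$$\frac jk\prod_x\Big(1-\frac{n_x}k\Big)\ \ge\ \frac j{27k}.$$
These events are independent for the $qw$ choices of $(v,z)$. By (1), none occurs with probability at most
$$\exp\Big(-\frac{qwj}{27k}\Big)\le(qk+1)^{-6j}.$$
Some configuration is therefore unserved with probability at most $\sum_{j\ge1}(qk+1)^{-j}=1/(qk)<1$. Fix $g$ so that all are served.

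*Robustness.* Let $I$ be a set of at most $2k$ queries, and write $I_x=\{i\mid(x,i)\in I\}$. Choose distinct $x_1,x_2$ with the largest and second largest $|I_x|$. Let $O$ consist of the queries of $I$ with other first components. If $O$ is empty, the email $(x_1,x_2,1)$ answers yes throughout $I$.

Otherwise, put $J=[k]\setminus I_{x_2}$ and $j=|J|$. From
$$2|I_{x_2}|\le|I_{x_1}|+|I_{x_2}|\le2k-|O|$$
we get $2j\ge|O|\ge1$. Every other $I_x$ is no larger than $I_{x_1}$ and $I_{x_2}$, so it has at most $2k/3$ elements. Thus $(x_1,x_2,J,O)$ is a configuration.

An email that serves it answers yes to the queries on $x_1$, since it quotes $x_1$. It answers yes to those on $x_2$, since $g_b(x_2)\notin I_{x_2}$, and to those in $O$ by definition. By Cor. 4, $M$ is $k$-robust. ∎

### B.3 Linear honest models

Write $d=\lfloor e/2\rfloor$, so that $e-d=\lceil e/2\rceil$.

**Upper bound (Thm. 11(1)).** The bound $N^{e/2}$ is Thm. 9. For the other, we attach a small set of emails $Z(t)$ to each $k$-transcript $t$. We then show that any two $k$-transcripts $t,t'$ of one email have a common explanation in $Z(t)\cup Z(t')$.

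*Walls.* By quantifier elimination [6], the relation $h(b,x)=y$ is a Boolean combination of congruences modulo a fixed $\mu$ and finitely many inequalities $\lambda_j(b)\ge\kappa_j(x,y)$. Here each $\lambda_j$ is linear and each $\kappa_j$ is affine, with integer coefficients.

The *walls* of $t$ are the pairs $(\lambda_j,\kappa_j(x,y))$ for all $j$ and all $(x,y)\in t$, together with $(\pi_i,0)$ and $(\pi_i,N)$ for each coordinate form $\pi_i$. There are $O(k)$ walls. Whether $b\in\mathbb Z^e$ is an email that explains $t$ depends only on $b$ modulo $\mu$ and on the truth of $\lambda(b)\ge\kappa$ for each wall $(\lambda,\kappa)$.

Let $\Phi$ be the finite set of all forms $\lambda_j$ and $\pi_i$. For each $F\subseteq\Phi$ of rank less than $e$, fix a nonzero $v_F\in\mu\mathbb Z^e$ on which all forms in $F$ vanish and whose first nonzero entry is negative. Let $D$ be the largest $|\lambda(v_F)|$ over all such $F$ and all $\lambda\in\Phi$. It depends only on the honest model.

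An email $b$ is *near* a wall $(\lambda,\kappa)$ if $|\lambda(b)-\kappa|\le D$. Let $Z(t)$ be the set of emails that are near some $e-d$ walls of $t$ with linearly independent forms. It lies in $O(k^{e-d})$ affine subspaces of dimension $d$. Each of these projects injectively to some $d$ coordinates, so it contains at most $N^d$ emails. Hence
$$|Z(t)|=O(k^{e-d}N^d).\tag{2}$$

*A common explanation.* Let $t,t'$ be $k$-transcripts of $a$. By robustness they have a common explanation, and we let $b$ be the lexicographically least one. Let $F$ be the set of forms of those walls of $t$ or $t'$ that $b$ is near.

Suppose that $F$ has rank less than $e$, and consider $b+v_F$. It is congruent to $b$ modulo $\mu$. At a near wall, the value of the form is unchanged. At any other wall it changes by at most $D$, so $\lambda(b)-\kappa$ keeps its sign. Thus $b+v_F$ is a lexicographically smaller common explanation, a contradiction.

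So $b$ is near $e$ walls with independent forms, and at least $e-d$ of these belong to the same transcript. That is, $b\in Z(t)\cup Z(t')$.

*The loss.* Draw $t,t'$ independently from an optimal $\nu$ of Lem. 8. We have shown that $Z(t)$ meets $\mathit{Ex}(t')$ or $Z(t')$ meets $\mathit{Ex}(t)$. By symmetry and a union bound,
$$\frac12\le\Pr[Z(t)\cap\mathit{Ex}(t')\ne\emptyset]\le\frac{\max_t|Z(t)|}{L(a)}.$$
The claim follows from (2). ∎

**Lower bound (Thm. 11(2)).** We use the following construction twice. Take a family of lists of queries, each of length at most $k$. The *quorum* of a list is the set of emails that answer yes to all its queries. On the injection, let $M$ answer yes while the queries about a handle form a prefix of some list, and stall otherwise.

If the quorums intersect pairwise, then $M$ is $\infty$-robust, and has RR for every plan by Thm. 3. If each email lies in the quorums of at most a fraction $\varepsilon$ of the lists, then $L_k\ge1/\varepsilon$ by Lem. 8. The honest model has two kinds of query, both definable independently of $N$ and $k$.

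*Even $e$, or small $k$.* A query of the first kind asks whether a given $r\in\{0,\dots,N-1\}^d$ equals the first $d$ words of the email or the next $d$ words. Take the $N^d$ lists that consist of one such query. Their quorums intersect pairwise, and each email lies in at most two, so $L_k\ge N^d/2$. This proves the claim if $e$ is even or $k<4(d+1)$.

*Odd $e$.* Let $e=2d+1$ and $k\ge4(d+1)$. Write an email as $(u,w)$, where $u$ has $d$ words and $w$ has $d+1$. A query of the second kind names an index $i$, an interval $I$, a tuple $r$ and a flag. It asks whether
$$w_i\notin I,\quad\text{or}\quad\text{the flag is set and }u=r.$$

Put
$$p=\Big\lfloor\min\Big(\frac k{4(d+1)},\ N^{1/(e+1)}\Big)\Big\rfloor\ge1,\qquad \ell=\lfloor N/p^2\rfloor.$$
Since $p^{2(d+1)}\le N$, we have $\ell\ge N/(2p^2)$, and
$$\ell^{d+1}\ge2^{-(d+1)}N^d.\tag{3}$$

Cut $\{0,\dots,p^2\ell-1\}$ into $p^2$ intervals of length $\ell$, called *blocks*, and index them by $[p]^2$. The *cross* of $\gamma\in[p]$ consists of the $2p-1$ blocks that have $\gamma$ as one of their two indices.

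There is one list for each choice of
$$r\in\{0,\dots,N-1\}^d,\qquad \gamma\in[p]^{d+1},\qquad o\in\{0,\dots,\ell-1\}^{d+1}.$$
Let $A_i$ be the union of the blocks in the cross of $\gamma_i$. Let $B_i\subseteq A_i$ contain the point at offset $o_i$ in each of those blocks. The complements of $A_i$ and of $B_i$ in $\{0,\dots,N-1\}$ each consist of at most $2p$ intervals.

For every $i$, the list has an unflagged query for each interval of the first complement, and a flagged query with tuple $r$ for each interval of the second. It has at most $4p(d+1)\le k$ queries, and its quorum is
$$Q(r,\gamma,o)=\Big\{(u,w)\ \Big|\ w\in\prod_iA_i\ \text{ and }\ \Big(u=r\ \text{ or }\ w\in\prod_iB_i\Big)\Big\}.$$

Two quorums $Q(r,\gamma,o)$ and $Q(r',\gamma',o')$ intersect. Take $u=r$, and let $w_i$ be the point at offset $o'_i$ in the block $(\gamma_i,\gamma'_i)$. This email lies in the first quorum through $u$, and in the second through its offsets.

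Finally, fix an email and draw $(r,\gamma,o)$ uniformly. Each block lies in at most two crosses, so $w\in\prod_iA_i$ has probability at most $(2/p)^{d+1}$. Given this, $u=r$ has probability $N^{-d}$, and $w\in\prod_iB_i$ has probability $\ell^{-(d+1)}$. By (3), the email lies in the quorum with probability at most
$$(2/p)^{d+1}\,(1+2^{d+1})\,N^{-d}.$$
Hence, with constants that depend only on $e$,
$$L_k=\Omega(p^{d+1}N^d)=\Omega\big(\min(k^{d+1}N^d,\ N^{d+1/2})\big)=\Omega(\Lambda_e(N,k)).\qquad∎$$
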